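# Linear Model Reduction and the Efficiency Bound for Cox's Model with High-Dimensional Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Summary

We study Cox's proportional hazards model with $n$ subjects and $d$ covariates, at most $s$ of which are important. We assume nondegenerate Gaussian covariates, censoring independent of them, finite follow-up, and a linear predictor whose variance is bounded away from zero and infinity.

Whenever $s\log d=o(n)$, we convert the survival data into pseudo-data whose law is within $o(1)$ in total variation of a Gaussian linear regression. The conversion needs neither the covariance matrix nor the baseline hazard. The regression has the original covariate distribution and all but an arbitrarily small fraction of the $n$ rows. Its coefficients are the Cox coefficients times a common factor $1+O_p(n^{-1/2})$. If the covariance matrix is known, this gives an estimator that is asymptotically normal in all $d$ coordinates jointly.

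We then find the efficiency bound for known covariance and $d\ge n^{1+\gamma}$, $\gamma>0$, near any fixed model enlarged by independent null covariates. It is the inverse partial likelihood information if $s\log d=o(n^{1/2})$. If $n^{1/2}\ll s\log d\ll n$, root-$n$ estimation is still possible, but the bound is that of a frailty model, although no frailty is present. Our estimator attains both bounds. In this setting the oracle variance of an important coefficient can be attained uniformly if and only if $s\log d=o(n^{1/2})$, and beyond this threshold the variance can be almost four times as large.

*Some key words:* Adaptive LASSO; Frailty; Oracle property; Proportional hazards model; Semiparametric efficiency; Total variation.

## 1 Introduction

Genomic and other biomedical studies often relate a survival time $T$ to thousands of covariates $z=(z_1,\dots,z_d)^\top$. The usual tool is the model of Cox (1972), in which the hazard is
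$$h(t\mid z)=h_0(t)\exp(\beta^\top z),\tag{1}$$
with $h_0$ unspecified. We suppose that at most $s$ coefficients are nonzero, and let $s$ and $d$ grow with the sample size $n$. Two questions underlie much of the work on this model:

(i) Can the methods and guarantees of linear regression be carried over to (1) all at once?

(ii) How accurately can an important coefficient be estimated when the important variables are unknown?

For fixed $d$, Tibshirani (1997), Fan & Li (2002) and Zhang & Lu (2007) extended the LASSO, SCAD and adaptive LASSO to (1). The last two have the oracle property: they find the true submodel and attain its efficient variance. Zhang & Lu (2007) compute their estimator from a least squares problem with a pseudo-response; see also Wang & Leng (2007). Their weights require the maximum partial likelihood estimator, and they point out that it is unavailable when $d$ is much larger than $n$. We ask whether such a least squares problem can be made a true linear model in that case.

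For $d>n$, Bradic et al. (2011) and Huang et al. (2013) analysed penalized estimators. Fang et al. (2017) and Yu et al. (2021) constructed tests and confidence intervals for general bounded covariates, under conditions that imply $s\log d=o(n^{1/2})$. Janková & van de Geer (2018) studied efficiency bounds for other models at that sparsity. In linear regression, the restriction is necessary for root-$n$ intervals when the covariance of $z$ is unknown (Cai & Guo, 2017). It disappears for Gaussian $z$ with known covariance (Javanmard & Montanari, 2018; Bellec & Zhang, 2022).

With Gaussian covariates, least squares estimates an unknown multiple of $\beta$ in any single-index model (Brillinger, 1982; Li & Duan, 1989). Thrampoulidis et al. (2015) and Plan & Vershynin (2016) used this to obtain error formulae and bounds for the LASSO. Eftekhari et al. (2021) obtained normal limits for single coordinates of that multiple when the covariance is known and $s\log^2d=o(n)$. These results do not recover the scale of $\beta$, which is what gives a Cox coefficient its meaning as a log hazard ratio. Comparison of whole experiments in total variation has been developed for nonparametric models (Nussbaum, 1996; Grama & Nussbaum, 1998), and for computational reductions (Brennan & Bresler, 2019; Lou et al., 2024).

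In this paper we answer both questions for Gaussian covariates and independent censoring. For (i), we give a reduction to Gaussian linear regression that works whenever $s\log d=o(n)$. For (ii), we show that the efficiency bound changes when $s\log d$ passes $n^{1/2}$, even with known covariance. Beyond that point, coefficients too small to detect act together as a frailty. Omitted covariates are known to attenuate Cox coefficients (Gail et al., 1984), and here the attenuation exceeds the standard error. It can be removed, at a price in variance that we compute exactly.

## 2 Partial Likelihood Information and Frailty Information

We observe $n$ independent copies of $(\tilde T,\delta,z)$, where $\tilde T=\min(T,C)$, $\delta=I(T\le C)$ and $C$ is a censoring time. Write
$$Y(t)=I(\tilde T\ge t),\quad \Lambda(t)=\int_0^th_0,\quad f=\beta^\top z,\quad r^2=\operatorname{var}(f),\quad \pi=\operatorname{pr}(\delta=1).$$
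For a fixed $L>1$, let $\mathcal P_n$ be the class of models (1) satisfying the following conditions.

(A) $z\sim N(0,\Sigma)$, with $\max_j\Sigma_{jj}\le L$ and $\lambda_{\min}(\Sigma)\ge1/L$. At most $s$ entries of $\beta$ are nonzero, and $1/L\le r\le L$.

(B) $C$ is independent of $(T,z)$, with $C\le1$ and $\operatorname{pr}(C=1)\ge1/L$. Also $1/L\le\Lambda(1)\le L$.

There is no lower bound on individual nonzero coefficients. We assume throughout that $d\to\infty$.

Let $E_t$ and $\operatorname{cov}_t$ refer to the law of $z$ reweighted by $Y(t)e^f$. The weight is proportional to $e^f\exp\{-\Lambda(t)e^f\}$. Define
$$\omega(t)=\{f,\,-\Lambda(t)e^f\}^\top,\qquad J=\int_0^1\operatorname{cov}_t\{\omega(t)\}\,E\{Y(t)e^f\}\,d\Lambda(t).$$
The first entry of $\omega$ corresponds to rescaling $\beta$, and the second to introducing a small frailty.

The eigenvalues of $J$ are bounded away from zero and infinity on $\mathcal P_n$. To see this, substitute $u=\Lambda(t)$ and use continuity in $(r,u)$ on a compact set. Moreover $J_{12}<0$, because $f$ and $e^f$ are positively correlated. Put $J_{(0)}=J_{11}$ and $J_{(1)}=J_{11}-J_{12}^2/J_{22}$. For $k=0,1$, put
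$$V_k=\pi^{-1}\Sigma^{-1}+c_k\beta\beta^\top,\qquad c_k=\frac1{J_{(k)}}-\frac1{\pi r^2}.\tag{2}$$
The inequality of Brascamp & Lieb (1976) gives $\operatorname{var}_t(f)\le r^2$, so $0\le c_0<c_1$.

With $\ell=\Sigma\beta/r^2$, the vector $z-\ell f$ is independent of $(f,\tilde T,\delta)$. Direct multiplication gives
$$V_k^{-1}=\pi(\Sigma-r^2\ell\ell^\top)+J_{(k)}\ell\ell^\top.\tag{3}$$
Hence $V_0^{-1}$ is the partial likelihood information of Andersen & Gill (1982). The matrix $V_1^{-1}$ is the information that remains when a frailty variance, whose true value is zero, must also be estimated.

## 3 Linear Model Reduction

Given a consistent pilot estimate $\check\beta$, the part of $f$ that $x=\check\beta^\top z$ does not explain is an independent normal variable with small variance. Thus $(\tilde T,\delta,x)$ follows a Cox model with a log-normal frailty. Such models are identifiable (Elbers & Ridder, 1982), and their likelihood theory is given by Kosorok et al. (2004). We fit this model to fix the scale, and then build a pseudo-response from the martingale residuals.

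For $g\sim N(0,1)$, define
$$\mathcal L(v,w)=E\exp(-we^{\sqrt v\,g}),\qquad Q(v,w)=-\partial_w\log\mathcal L(v,w),\qquad q(x,v,u)=e^xQ(v,ue^x).$$
If $\sqrt v\,g$ is added to a linear predictor $x$ and is not observed, the hazard becomes $h_0(t)q\{x,v,\Lambda(t)\}$.

Let $\Psi(v,\cdot)$ be the inverse function of $-\log\mathcal L(v,\cdot)$. It is continuously differentiable for $v>0$. The marginal cumulative hazard $H$ of $T$ satisfies $\Lambda(t)=\Psi\{r^2,H(t)\}$.

### 3.1 Computational Algorithm

Fix $\varepsilon\in(0,1)$. Split the subjects into sets $I_1,I_2,I_3$ of size $m=\lfloor\varepsilon n/3\rfloor$ and a set $I_4$ of size $N=n-3m$.

1. On $I_1$, let $\hat b$ minimize $(2m)^{-1}\sum(\delta_i-b^\top z_i)^2+A(\log d/m)^{1/2}\|b\|_1$, where $A$ is a large constant depending only on $L$. On $I_2$, fit Cox's model with the single covariate $\hat b^\top z$. Multiply $\hat b$ by the fitted coefficient to obtain $\check\beta$, and put $x_i=\check\beta^\top z_i$.

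2. On $I_2$, compute $\hat\tau^2=m^{-1}\sum x_i^2$ and the Nelson–Aalen estimator $\hat H$. For $\theta=(\theta_1,\theta_2)$ with $\theta_2\ge0$, put $\Lambda_\theta(t)=\Psi\{\theta_1^2\hat\tau^2+\theta_2,\hat H(t)\}$. Define
$$\check\Lambda=\Lambda_{(1,0)},\qquad \omega_i(t)=\{x_i,-\check\Lambda(t)e^{x_i}\}^\top,\qquad M_i=\delta_i-\check\Lambda(\tilde T_i)e^{x_i}.$$

3. For $I=I_3$ and $I=I_4$ separately, with sums taken over $I$, define
$$\bar\omega(t;\theta,u)=\frac{\sum Y_j(t)\,\omega_j(t)\,q(\theta_1x_j,\theta_2,u)}{\sum Y_j(t)\,q(\theta_1x_j,\theta_2,u)},\qquad U(\theta)=\frac1{|I|}\sum\delta_i\big[\omega_i(\tilde T_i)-\bar\omega\{\tilde T_i;\theta,\Lambda_\theta(\tilde T_i)\}\big].$$
Let $\hat J$ be $|I|^{-1}$ times the sum, over failures, of the covariance matrix of the $\omega_j$ in the risk set under weights $e^{x_j}$. Starting from $(1,0)$, apply $\theta\leftarrow\theta+\hat J^{-1}U(\theta)$ a total of $\lceil\log_2n\rceil+1$ times. After each update but the last, replace $\theta_2$ by $\max(\theta_2,0)$. Call the final first coordinate $\hat\rho(I)$.

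4. On $I_3$, let $M_\perp$ be the residual from projecting the vector $M$ on the vector $x$. Compute
$$\hat\mu=\frac{\sum\{\check\Lambda(\tilde T_i)e^{x_i}+x_iM_i/\hat\tau^2\}}{m\,\hat\rho(I_3)},\qquad\hat\sigma=\frac{\|M_\perp\|}{m^{1/2}\hat\mu}.$$

5. On $I_4$, form $M_\perp$ in the same way and let $Z$ be the $N\times d$ covariate matrix. Independently draw $\zeta\sim N(0,1)$, a chi variable $\chi$ with $N-1$ degrees of freedom, and a uniformly distributed orthogonal matrix $R$. Return $X=RZ$ and $y=Ry_0$, where
$$y_0=\{\hat\rho(I_4)+(\varepsilon/N)^{1/2}\zeta\}\,x+\hat\sigma\chi\,M_\perp/\|M_\perp\|.$$

We call this version 1. Version 0 keeps $\theta_2=0$ in Step 3 and uses the update $\theta_1\leftarrow\theta_1+U_1(\theta_1,0)/\hat J_{11}$. The output is arbitrary if a step is undefined.

The function $U$ is a score of the modified partial likelihood type (Bagdonavičius & Nikulin, 1999). The rotation can be skipped for any method that uses only $X^\top X$, $X^\top y$ and $y^\top y$.

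### 3.2 Estimation of the Coefficients and Their Variance

The algorithm does not use $\Sigma$. When $\Sigma$ is known, we apply the debiasing formula of Javanmard & Montanari (2018) to the pseudo-data:
$$\tilde\beta=\check\beta+N^{-1}\Sigma^{-1}X^\top(y-X\check\beta),\qquad\tilde\sigma^2=N^{-1}\|y-X\check\beta\|^2.\tag{4}$$
To estimate $V_k$, replace $J$, $r$, $\beta$ and $\pi$ in (2) by $\hat J$, $\hat\tau$, $\check\beta$ and the observed event fraction.

## 4 Theoretical Properties

Our first result answers question (i).

**Theorem 1 (Reduction to a linear model).** *Let $k=1$ and $s\log d=o(n)$, or let $k=0$ and $s\log d=o(n^{1/2})$. Uniformly over $\mathcal P_n$, the total variation distance between the output $(X,y)$ of version $k$ and the linear model*
$$y=\kappa X\beta+\sigma\xi\tag{5}$$
*tends to zero. In (5):*

(i) *$X$, $\xi$, $\kappa$ and $\sigma$ are independent;*

(ii) *the $N$ rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\xi\sim N(0,I_N)$;*

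(iii) *$\kappa\sim N\{1,(c_k+\varepsilon)/N\}$;*

(iv) *$\sigma$ has a law, depending on $n$ and the model, under which $\pi\sigma^2\to1$ in probability, uniformly over $\mathcal P_n$.*

Thus a probability statement about any procedure for Gaussian linear regression applies to Cox's model, with error $o(1)$. The noise variance is asymptotically $1/\pi$, so each observed failure is worth one unit-variance regression observation. The factor $\kappa$ does not change the support, the signs or the ratios of the coefficients, with probability tending to one.

**Theorem 2 (Joint normality).** *Under the conditions of Theorem 1, suppose that $\Sigma$ is known. Uniformly over $\mathcal P_n$, $\pi\tilde\sigma^2\to1$ in probability, and the law of $(\tilde\sigma,\tilde\beta)$ is within $o(1)$ in total variation of that of*
$$(\tilde\sigma,\ \kappa\beta+\tilde\sigma N^{-1/2}\Sigma^{-1/2}\xi).$$
*Here $\tilde\sigma$, $\kappa$ and $\xi\sim N(0,I_d)$ are independent, and $\kappa$ is as in Theorem 1. If $\varepsilon=\varepsilon_n\to0$ slowly enough, then*
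$$n^{1/2}a^\top(\tilde\beta-\beta)/(a^\top V_ka)^{1/2}\to N(0,1)$$
*in distribution, uniformly over $\mathcal P_n$ and $a\ne0$.*

The estimator $\tilde\beta$ can therefore replace the maximum partial likelihood estimator when $d>n$. The following consequences illustrate the use of the two theorems.

**Corollary 1.** *Let $s\log d=o(n)$ and use version 1. The following hold uniformly over the stated models in $\mathcal P_n$.*

(i) *If $2d\le N$, the level-$\alpha$ knockoff+ filter of Barber & Candès (2015), applied to $(X,y)$, has false discovery rate at most $\alpha+o(1)$. The matrix $\Sigma$ may be unknown.*

(ii) *If $\Sigma=I_d$, the same is true, for any $d$, of the procedure of Benjamini & Hochberg (1995) with $p$-values $2\Phi(-N^{1/2}|\tilde\beta_j|/\tilde\sigma)$.*

(iii) *If $\Sigma=I_d$, consider the adaptive LASSO that minimizes $\frac12\|b-\tilde\beta\|^2+\lambda\sum|b_j|/|\tilde\beta_j|$, with $\lambda=2\tilde\sigma^2(\log d)/N$. It recovers all signs with probability tending to one if, for a fixed $\alpha>0$, every nonzero $|\beta_j|$ is at least $(1+\alpha)\{(2\log d)^{1/2}+(2\log s)^{1/2}\}/(N\pi)^{1/2}$.*

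We next show that the variances in Theorem 2 cannot be improved. Fix a model with $d_1$ covariates $z_{(1)}$, coefficient $\beta_0$ and baseline hazard $h_0$. Let it satisfy (A) and (B), with strict inequalities for $r$ and $\Lambda(1)$. Adjoin $d-d_1$ independent standard normal covariates $z_{(2)}$ with zero coefficients, and call the result $P_0$.

Let $\mathcal N_n(\alpha)$ consist of the models in $\mathcal P_n$ that have the same $\Sigma$ and censoring law as $P_0$, have $\|\beta-\beta_0\|\le\alpha$, and have a baseline hazard between $e^{-\alpha}h_0$ and $e^\alpha h_0$. For a nonzero $a\in\mathbb R^{d_1}$, padded with zeros, and $u>0$, put
$$\mathcal R_n(\alpha)=\inf_{\hat t}\ \sup_{\mathcal N_n(\alpha)}\operatorname{pr}\big(n^{1/2}|\hat t-a^\top\beta|>u\big).$$
The infimum is over all randomized estimators, which may use $s$ and $P_0$. Below, $V_0$ and $V_1$ are evaluated at $P_0$.

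**Theorem 3 (Efficiency bound).** *Suppose that $s>d_1$ and $d\ge n^{1+\gamma}$ for a fixed $\gamma>0$. The limits in* (i) *and* (ii) *are taken as $n\to\infty$, using either upper or lower limits, and then as $\alpha\to0$.*

(i) *If $s\log d=o(n^{1/2})$, then $\mathcal R_n(\alpha)\to2\Phi\{-u/(a^\top V_0a)^{1/2}\}$.*

(ii) *If $s\log d/n^{1/2}\to\infty$ and $s\log d=o(n)$, then $\mathcal R_n(\alpha)\to2\Phi\{-u/(a^\top V_1a)^{1/2}\}$.*

(iii) *Suppose that $s\log d/n^{1/2}$ does not tend to zero and $a^\top\beta_0\ne0$. Then no estimator satisfies $n^{1/2}(\hat t-a^\top\beta)\to N(0,a^\top V_0a)$ along every sequence of models in $\mathcal N_n(\alpha_n)$ with $\alpha_n\to0$.*

*The limits in* (i) *and* (ii) *are attained by $a^\top\tilde\beta$, using versions 0 and 1 respectively, with $\varepsilon\to0$ slowly.*

The proofs are in the Appendix. If $z_{(1)}$ consists of the important covariates, $a^\top V_0a$ is the oracle variance. By (2), the unavoidable excess in case (ii) is $(c_1-c_0)(a^\top\beta_0)^2$. It vanishes for null coefficients and is positive for important ones.

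This differs from the nonuniformity of sparse estimators described by Leeb & Pötscher (2008). Their effect is avoided by fitting the full model, whereas Theorem 3 applies to every estimator.

## 5 Size of the Efficiency Loss

When $\Sigma=I_d$ and only $\beta_j$ is nonzero, $(V_1)_{jj}/(V_0)_{jj}=J_{(0)}/J_{(1)}$. Two limits of this ratio have closed forms. Suppose that censoring occurs only at $t=1$.

As $r\to0$, the quantities $\operatorname{var}_t(f)$, $\operatorname{cov}_t(f,e^f)$ and $\operatorname{var}_t(e^f)$ are all asymptotic to $r^2$. Hence
$$J_{(1)}/J_{(0)}\to1-(ED)^2/E(D^2),$$
where $D$ is a standard exponential variable conditioned to be at most $\Lambda(1)$.

As $\Lambda(1)\to0$ with $r$ fixed, the law of $f$ under $E_t$ tends to $N(r^2,r^2)$. Hence
$$J_{(1)}/J_{(0)}\to1-\tfrac34\,r^2/(e^{r^2}-1).$$

Table 1 evaluates these formulae. With a moderate effect and rare events, the same precision requires about three times as many subjects.

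*Table 1. Limiting values of the variance ratio $J_{(0)}/J_{(1)}$.*

| $r$ | $\to0$ | $\to0$ | $\to0$ | $\to0$ | $\to0$ | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|---|---|
| $\pi$ | $\to0$ | 0.25 | 0.60 | 0.75 | $\to1$ | $\to0$ | $\to0$ | $\to0$ |
| Ratio | 4 | 3.73 | 3.26 | 2.98 | 2 | 2.94 | 1.77 | 1.06 |

## 6 Discussion

Under (A) and (B), Cox regression can be turned into Gaussian linear regression whenever $s\log d=o(n)$. What the Cox model adds is uncertainty about a single scale factor. In the setting of Theorem 3, the size of that uncertainty changes at $s\log d\asymp n^{1/2}$.

The reduction relies on Gaussian covariates and on censoring that does not depend on them. The lower bound needs no such caveat, since it holds for any larger class containing $\mathcal N_n(\alpha)$. We do not claim a reduction from the linear model back to Cox's model, and we give no rate for $\varepsilon_n$. When $s\log d$ is exactly of order $n^{1/2}$, Theorem 3(iii) shows that the oracle variance is lost, but the exact bound remains open.

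## Appendix

To prove uniformity we work along an arbitrary sequence of models. Passing to a subsequence, we may assume that $r$, $\pi$ and $J$ converge. The letter $K$ denotes constants independent of $n$, and $\|b\|_\Sigma^2=b^\top\Sigma b$.

Given $z$, the outcome $O=(\tilde T,\delta)$ has density
$$p(O\mid f)=\exp\{\delta f-\Lambda(\tilde T)e^f\}$$
with respect to the measure $\nu$ defined by $\nu(dt,1)=\operatorname{pr}(C\ge t)\,d\Lambda(t)$ and $\nu(dt,0)=\operatorname{pr}(C\in dt)$. The mass of $\nu$ is at most $L+1$. The derivative of $\log p$ in $f$ is $M^\circ=\delta-\Lambda(\tilde T)e^f$, which satisfies $E(M^\circ\mid z)=0$ and $E(M^{\circ2})=\pi$.

We use two elementary facts.

**Fact 1.** Let $\phi(f,t)$ be a fixed polynomial in $f$, $\Lambda(t)$ and exponentials $e^{cf}$. Suppose that $E\sup_{t,\vartheta}|\phi_n(z,t,\vartheta)-\phi(f,t)|\to0$. Then the average of $Y_i(t)\phi_n(z_i,t,\vartheta)$ equals $E\{Y(t)\phi(f,t)\}+o_p(1)$, uniformly in $(t,\vartheta)$.

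Indeed, we may replace $\phi_n$ by $\phi$ and factor out powers of $\Lambda(t)$. The remaining averages are differences of monotone functions of $t$ with variance $O(1/n)$, so the Glivenko–Cantelli argument applies.

In our applications the supremum tends to zero in probability and is bounded by $K\exp\{K(|x|+|f|)\}$, with $x$ and $f$ normal of bounded variance. The hypothesis therefore holds. Limiting denominators are bounded away from zero by (B).

**Fact 2.** Suppose that laws $\nu_n$ on a fixed Euclidean space converge weakly to a nondegenerate normal law. Their convolutions with a fixed nondegenerate normal law converge in total variation, by Scheffé's lemma. If translation by $t$ changes each $\nu_n$ by at most $K\|t\|$ in total variation, then $\nu_n$ itself converges in total variation. This follows by letting the variance of the smoothing law tend to zero.

### A.1 Proof of Theorem 1

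**Step 1: the pilot estimates.** Since $z-\ell f$ is independent of $(f,\delta)$, we have $E(z\delta)=\mu_0\Sigma\beta$ with $\mu_0=E(f\delta)/r^2$. Integration by parts gives
$$\mu_0=E[\Lambda(C)e^f\exp\{-\Lambda(C)e^f\}]\in[1/K,1].$$
The errors $\delta_i-\mu_0f_i$ are sub-Gaussian and uncorrelated with $z_i$. Let $\lambda=A(\log d/m)^{1/2}$. For large $A$, Bernstein's inequality gives $\|m^{-1}\sum z_i(\delta_i-\mu_0f_i)\|_\infty\le\lambda/2$ with probability tending to one.

On this event, comparison of the LASSO criterion at $\hat b$ and $\mu_0\beta$ shows that $\Delta=\hat b-\mu_0\beta$ satisfies
$$\|\Delta\|_1\le4(sL)^{1/2}\|\Delta\|_\Sigma,\qquad m^{-1}\textstyle\sum(\Delta^\top z_i)^2\le3\lambda(sL)^{1/2}\|\Delta\|_\Sigma.$$
Theorem 1 of Raskutti et al. (2010) states that, with probability tending to one, for all $b$,
$$\{m^{-1}\textstyle\sum(b^\top z_i)^2\}^{1/2}\ge\|b\|_\Sigma/4-9(L\log d/m)^{1/2}\|b\|_1.$$
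Hence $\|\hat b/\mu_0-\beta\|_\Sigma^2=O_p(s\log d/n)$.

Consider the normalized Cox score on $I_2$ for the covariate $\hat b^\top z/\mu_0$, at coefficient $c$. By Fact 1 it differs by $o_p(1)$ from the population score for the covariate $f$. The latter vanishes at $c=1$, and its derivative is at most $-1/K$ on $[1/2,3/2]$. The sample score is monotone, so its root tends to one. Thus $\|\check\beta-\beta\|_\Sigma=o_p(1)$.

Define
$$\tau^2=\|\check\beta\|_\Sigma^2,\qquad\rho=\check\beta^\top\Sigma\beta/\tau^2,\qquad\eta=\|\beta-\rho\check\beta\|_\Sigma.$$
Then $f=\rho x+\eta g$, where $g$ is a standard normal linear form in $z$, independent of $x$. If $\eta=0$, take any such form. Since $\eta$ is the distance from $\beta$ to the line spanned by $\hat b$,
$$\rho-1=o_p(1),\qquad\tau-r=o_p(1),\qquad\eta^2=O_p(s\log d/n).\tag{A1}$$
The variable $m\hat\tau^2/\tau^2$ is $\chi^2_m$. The martingale representation of the Nelson–Aalen estimator and $\operatorname{pr}(\tilde T\ge1)\ge1/K$ give $\sup_t|\hat H-H|=O_p(n^{-1/2})$. Put $\theta^*=(\rho,\eta^2)$, and note that $r^2=\rho^2\tau^2+\eta^2$. For $\theta$ near $(1,0)$, smoothness of $\Psi$ gives
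$$\sup_t|\Lambda_\theta(t)-\Lambda(t)|\le K\|\theta-\theta^*\|+O_p(n^{-1/2}).\tag{A2}$$

We now condition on $I_1$ and $I_2$. It suffices to treat deterministic pilot sequences that satisfy these bounds with $O$ and $o$ in place of $O_p$ and $o_p$.

**Step 2: bounds on the frailty hazard.** Let $0\le v\le1$, $w\ge0$ and $W=e^{\sqrt v\,g}$. For $j=0,1$, let $E^j$ denote expectation under the standard normal law reweighted by $W^je^{-wW}$. The factor $e^{-wW}$ decreases in $W$, so Chebyshev's association inequality gives
$$E^jW^l\le EW^{j+l}/EW^j\le K\qquad(l=1,2).\tag{A3}$$
Now $Q=E^0W$ and $\partial_wQ=-\operatorname{var}^0W$. The Brascamp–Lieb inequality gives $\operatorname{var}^0W\le vE^0W^2=vQ\,E^1W$. The identity $\partial_vEF(\sqrt v\,g)=\frac12EF''(\sqrt v\,g)$ gives
$$\partial_v\log Q=\tfrac12E^1(1-3wW+w^2W^2)-\tfrac12E^0(w^2W^2-wW).$$
Consequently,
$$Q\le K,\qquad|\partial_w\log Q|\le Kv,\qquad|\partial_v\log Q|\le K(1+w)^2.\tag{A4}$$
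Also, $Q$ and $\partial_v\log Q$ are jointly continuous, with values $1$ and $\frac12-w$ at $v=0$.

**Step 3: the scoring iteration.** Let $U^\circ$ be $U(\theta^*)$ with the true $\Lambda$ in place of $\Lambda_{\theta^*}$. Let $B_n$ be the set of $\theta$ with $\theta_2\ge0$ and $\|\theta-\theta^*\|\le\|(1,0)-\theta^*\|+n^{-1/4}$.

The derivatives of $\bar\omega(t;\theta,u)$ are weighted risk-set covariances of $\omega_j(t)$ with the corresponding derivatives of $\log q$. By (A4), as $(\theta,u)$ approaches $\{(1,0),\Lambda(t)\}$, the derivatives of $\log q$ in $\theta_1$, $\theta_2$ and $u$ tend to $x$, $\frac12-\Lambda(t)e^x$ and $0$. They are dominated as Fact 1 requires. Hence
$$\partial_\theta\bar\omega=\operatorname{cov}_t\{\omega(t)\}+o_p(1),\qquad\partial_u\bar\omega=o_p(1),$$
uniformly in $t$, in $\theta\in B_n$, and in $u$ within $o(1)$ of $\Lambda(t)$. Likewise $\hat J=J+o_p(1)$. The mean value theorem and (A2) yield, uniformly on $B_n$,
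$$U(\theta)=U^\circ-J(\theta-\theta^*)+o_p(1)\big(\|\theta-\theta^*\|+n^{-1/2}\big).\tag{A5}$$

Consider the filtration generated by the $x_i$ and the follow-up histories. In it, subject $i$ has intensity $Y_i(t)h_0(t)q\{\rho x_i,\eta^2,\Lambda(t)\}$. So $|I|^{1/2}U^\circ$ is the terminal value of a martingale. Its predictable variation is $J+o_p(1)$ by Fact 1, and the compensator of the sum of fourth powers of its jumps is $O_p(1/n)$. Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) shows that its conditional law given $(x_i)$ converges weakly to $N(0,J)$, in probability.

By (A5), an untruncated update sends $\theta\in B_n$ to
$$\theta^*+J^{-1}U^\circ+o_p(1)(\|\theta-\theta^*\|+n^{-1/2}).$$
Truncation cannot increase the distance to $\theta^*$. With probability tending to one, the iterates therefore stay in $B_n$, and each update halves the error up to a common term $O_p(n^{-1/2})$. After $\lceil\log_2n\rceil$ updates the error is $O_p(n^{-1/2})$. The last update gives $\hat\rho=\rho+(J^{-1}U^\circ)_1+o_p(n^{-1/2})$.

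For version 0, (A1) gives $\eta^2=o(n^{-1/2})$. The same argument applied to the first row of (A5) gives $\hat\rho=\rho+U^\circ_1/J_{11}+o_p(n^{-1/2})$. For either version, conditionally on $(x_i)$ and in probability,
$$|I|^{1/2}(\hat\rho-\rho)\to N(0,1/J_{(k)}).\tag{A6}$$

**Step 4: the noise level.** The variables $x$, $M$ and $M^\circ$ have bounded moments of all orders, and $E(M-M^\circ)^2\to0$. Put $\mu=E(MM^\circ)$. Integration by parts in $x$, using $\partial_x\log p=\rho M^\circ$, gives
$$E(xM)=\tau^2\big[\rho\mu-E\{\check\Lambda(\tilde T)e^x\}\big].$$
Together with (A6), this shows that $\hat\mu=\mu+O_p(n^{-1/2})$. Hence
$$\hat\sigma=\sigma_0+O_p(n^{-1/2}),\qquad\sigma_0^2=\big[E(M^2)-\{E(xM)\}^2/\tau^2\big]/\mu^2.\tag{A7}$$
Since $\mu-\pi$, $E(M^2)-\pi$ and $E(xM)$ tend to zero, $\pi\sigma_0^2\to1$. We now also condition on $I_3$, so that $\hat\sigma$ is a constant.

**Step 5: the unexplained part of the linear predictor.** All vectors now refer to $I_4$. Let $e_1=x/\|x\|$ and $e_2=M_\perp/\|M_\perp\|$, and let $\Pi$ project onto the orthogonal complement of their span. Put
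$$\mu_N=\eta N^{1/2}/\hat\sigma,\qquad b_N^2=N-\mu_N^2,$$
$$S_1=e_1^\top g,\qquad S_2=e_2^\top g-\mu_N,\qquad S_3=(2N)^{1/2}\log(\|\Pi g\|/b_N).$$
Let $\mathcal F$ be generated by the pairs $(x_i,O_i)$. We claim that the conditional law of $S$ given $\mathcal F$ tends to $N(0,I_3)$ in total variation, in probability.

Given $\mathcal F$, the $g_i$ are independent with densities proportional to $e^{-\psi_i}$, where
$$\psi_i(u)=u^2/2-\delta_i\eta u+\Lambda(\tilde T_i)e^{\rho x_i+\eta u},\qquad\psi_i'(g_i)=g_i-\eta M_i^\circ.$$
Integration by parts gives
$$E\{\psi_i'(g_i)\mid\mathcal F\}=0,\qquad E\{g_i\psi_i'(g_i)\mid\mathcal F\}=1.\tag{A8}$$
Thus $E(g_i\mid\mathcal F)=\eta M_i^*$, where $M_i^*=E(M_i^\circ\mid\mathcal F)$.

As $\eta\to0$, the conditional law of $g_i$ tends to $N(0,1)$ in probability. Its moments are bounded in every $L^p$ by Jensen's inequality, because $g_i$ is marginally standard normal. They therefore converge in every $L^p$ to the normal moments.

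We first find the conditional means. The pairs $(x_i,O_i)$ are independent, with $E(x_iM_i^*)=0$ and $E(M_iM_i^*)=\mu$. Therefore
$$x^\top M^*=O_p(N^{1/2}),\qquad M_\perp^\top M^*=N\mu+O_p(N^{1/2}),\qquad\|M_\perp\|=N^{1/2}\mu\sigma_0+O_p(1).$$
By (A7), $S_1$ and $S_2$ have conditional means $O_p(\eta)$.

Let $S_4=(\|g\|^2-N)/(2N)^{1/2}$. Its conditional mean is $o_p(1)$, because the variables $E(g_i^2\mid\mathcal F)-1$ are independent, centred and tend to zero in $L^2$.

With probability tending to one, $e_{ji}^2\le K(x_i^2+M_i^2)/N$ for all $i$ and $j$. The convergence of moments and the Cauchy–Schwarz inequality then show that $(S_1,S_2,S_4)$ has conditional covariance $I_3+o_p(1)$ and satisfies Lyapunov's condition. Moreover,
$$\|\Pi g\|^2=\|g\|^2-S_1^2-(S_2+\mu_N)^2=b_N^2+(2N)^{1/2}S_4+o_p(N^{1/2}),$$
since $\mu_N=o(N^{1/2})$. Hence $S_3=S_4+o_p(1)$, which proves conditional weak convergence of $S$.

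To apply Fact 2, consider the flows on $\mathbb R^N$ generated by the vector fields $e_1$, $e_2$ and $\Pi g/(2N)^{1/2}$. At time $t$, each adds $t$ to one coordinate of $S$ and fixes the others. Let $\nabla\psi=\{\psi_i'(g_i)\}$. By the continuity equation, the flow of a field $F$ changes the conditional density of $g$ in $L^1$ by at most
$$|t|\,E\big(|\operatorname{div}F-F^\top\nabla\psi|\ \big|\ \mathcal F\big).$$
For $F=e_j$, independence and (A8) give $E\{(e_j^\top\nabla\psi)^2\mid\mathcal F\}=O_p(1)$. For the third field, the expression inside the absolute value is
$$(2N)^{-1/2}\Big[\sum_i\{1-g_i\psi_i'(g_i)\}-2+\sum_{j=1}^2(e_j^\top g)(e_j^\top\nabla\psi)\Big].$$
By (A8), the first sum has conditional mean zero and conditional variance $O_p(N)$. The second has conditional absolute mean $O_p(N^{1/2})$, because $|e_j^\top g|\le\|g\|$. All three Lipschitz constants are therefore $O_p(1)$, and Fact 2 proves the claim.

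**Step 6: comparison with the linear model.** Take $\sigma^2=\hat\sigma^2-\eta^2$ in (5). This depends only on $I_1$, $I_2$ and $I_3$, and $\pi\sigma^2\to1$.

In both experiments the covariate matrix has the form $x\ell_1^\top+g\ell_2^\top+Z_0$, with the same fixed vectors $\ell_1,\ell_2$. Here $Z_0$ has independent, identically distributed centred Gaussian rows and is independent of $x$, $g$ and the response. Rotation preserves the law of $Z_0$ and this independence. It therefore suffices to compare $R(x,g,y_0)$ with the triple $(x,g,y)$ under (5).

Both $N\times3$ matrices have rotation-invariant laws, so it suffices to compare their Gram matrices. Let $y$ stand for either response, and let $y_\perp$ be its residual after projection on $x$. Define $S$ as in Step 5 with $e_2=y_\perp/\|y_\perp\|$. The Gram matrix is a function of
$$\|x\|,\qquad N^{1/2}(x^\top y/\|x\|^2-\rho),\qquad\|y_\perp\|,\qquad S.\tag{A9}$$
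We show that in both experiments (A9) is within $o(1)$ in total variation of independent variables with laws
$$\tau\chi_N,\qquad N(0,1/J_{(k)}+\varepsilon),\qquad\hat\sigma\chi_{N-1},\qquad N(0,I_3).\tag{A10}$$

For the pseudo-data, the first law is exact. The second follows, conditionally on $x$, from (A6) and Fact 2, because of the added $\zeta$. The third is exact and independent of the other statistics. The fourth is Step 5.

Under (5), put $\sigma_1^2=\sigma^2+\kappa^2\eta^2=\hat\sigma^2+o_p(N^{-1/2})$. Given $(\kappa,x)$, we have $y\sim N(\kappa\rho x,\sigma_1^2I_N)$. Hence $\|y_\perp\|\sim\sigma_1\chi_{N-1}$, independently of the slope. Replacing $\sigma_1$ by $\hat\sigma$ in the law of $y$ costs $o(1)$ in total variation. After integration over $\kappa$, the second statistic in (A9) is then centred normal given $x$, with variance
$$\rho^2(c_k+\varepsilon)+N\hat\sigma^2/\|x\|^2=1/J_{(k)}+\varepsilon+o_p(1),$$
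by (2). Finally, under (5),
$$g\mid\kappa,x,y\ \sim\ N\big\{\kappa\eta(y-\kappa\rho x)/\sigma_1^2,\ (1-\kappa^2\eta^2/\sigma_1^2)I_N\big\}.$$
Thus $S_1$, $S_2$ and $S_3$ are conditionally independent. The first two are normal, with means $O_p(\eta)$ and variances $1+o_p(1)$. Also $\|\Pi g\|^2$ is a $\chi^2_{N-2}$ variable multiplied by $(b_N^2/N)\{1+o_p(N^{-1/2})\}$. The local limit theorem for chi-squared variables shows that $S_3$ tends to $N(0,1)$ in total variation.

This establishes (A10). Averaging over $I_1$, $I_2$ and $I_3$ completes the proof. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Theorem 1 was proved conditionally on $I_1$, $I_2$ and $I_3$. We may therefore assume that (5) holds with $\check\beta$ and $\sigma$ fixed. Condition on $\kappa$, and put
$$\Delta=\kappa\beta-\check\beta,\qquad\varsigma^2=\sigma^2+\|\Delta\|_\Sigma^2,\qquad e=y-X\check\beta.$$
Then $e\sim N(0,\varsigma^2I_N)$. Gaussian conditioning of $X$ on $e$ gives
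$$\tilde\beta\mid\kappa,e\ \sim\ N\Big\{\check\beta+\frac{\tilde\sigma^2}{\varsigma^2}\Delta,\ \frac{\tilde\sigma^2}N\Big(\Sigma^{-1}-\frac{\Delta\Delta^\top}{\varsigma^2}\Big)\Big\}.$$

Compare this law with $N(\kappa\beta,\tilde\sigma^2\Sigma^{-1}/N)$. Since $\tilde\sigma^2/\varsigma^2=1+O_p(N^{-1/2})$, the means differ by $O_p(\|\Delta\|_\Sigma)$ in Mahalanobis norm. After whitening, the covariances differ by $O_p(\|\Delta\|_\Sigma^2)$ in Frobenius norm. As $\|\Delta\|_\Sigma=o_p(1)$, the total variation distance tends to zero, whatever the dimension.

Next, $N\tilde\sigma^2/\varsigma^2\sim\chi^2_N$, and replacing $\kappa$ by one changes $\varsigma^2$ by $o_p(N^{-1/2})$. So $\tilde\sigma$ is asymptotically independent of $\kappa$ in total variation, and $\pi\tilde\sigma^2\to1$. This proves the first assertion.

In the approximating law, $a^\top\tilde\beta$ given $\tilde\sigma$ is normal with mean $a^\top\beta$ and variance
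$$\{\tilde\sigma^2a^\top\Sigma^{-1}a+(c_k+\varepsilon)(a^\top\beta)^2\}/N.$$
We have $(a^\top\beta)^2\le L^2a^\top V_ka$. The errors above tend to zero uniformly for each fixed $\varepsilon$, so a diagonal argument gives the second assertion. ∎

For parts (i) and (ii) of Corollary 1, condition on $\kappa$ and the noise level in the approximating laws. The cited procedures then control the false discovery rate exactly, and $\kappa\beta$ has the same support as $\beta$. The false discovery proportion is bounded by one, so its mean changes by at most the total variation distance.

In part (iii), variable $j$ is selected, with the sign of $\tilde\beta_j$, exactly when $\tilde\beta_j^2>\lambda$. The error probability is therefore at most
$$2d\,\Phi\{-(2\log d)^{1/2}\}+s\,\Phi\{-(2\log s)^{1/2}-\tfrac12\alpha(2\log d)^{1/2}\}+o(1)\to0.\qquad∎$$

### A.3 Proof of Theorem 3

The upper bounds in (i) and (ii) follow from Theorem 2, because $a^\top V_ka$ is continuous at $P_0$, uniformly in $n$. For the lower bounds, all population quantities refer to $P_0$ and are restricted to the first $d_1$ coordinates.

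**Step 1: a frailty submodel.** For $b\in\mathbb R^{d_1}$ and $v\ge0$, put
$$\varphi(t)=b^\top z_{(1)}+v\{\tfrac12-\Lambda(t)e^f\},\qquad\bar\varphi(t)=E_t\varphi(t).$$
The function $\bar\varphi$ is deterministic and bounded. For small $\lambda\ge0$, consider the hazard
$$h_0(t)\exp\{-\lambda\bar\varphi(t)+(\beta_0+\lambda b)^\top z_{(1)}+(\lambda v)^{1/2}g\}.\tag{A11}$$
Here $g\sim N(0,1)$ is unobserved, and $z_{(2)}$ is independent of everything else.

By the calculations in Step 2 of §A.1, the observed-data score is continuous in $\lambda$. Both it and the conditional density of $O$ are bounded by $K\exp(K\|z_{(1)}\|)$. The Fisher information is therefore continuous, and the path is differentiable in quadratic mean at $\lambda=0$. The proof of Lemma 7.6 of van der Vaart (1998) applies without change to this one-sided path.

The score at zero is the integral of $\varphi-\bar\varphi$ against the counting process martingale. It is linear in $(b,v)$, with variance
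$$\mathcal I(b,v)=\pi\,b^\top(\Sigma-r^2\ell\ell^\top)b+(\ell^\top b,\ v)\,J\,(\ell^\top b,\ v)^\top.\tag{A12}$$
Let $\bar P_{b,v}$ be the law of $n$ observations from (A11) with $\lambda=n^{-1/2}$. By Lemma 25.14 of van der Vaart (1998), the log likelihood ratio of $\bar P_{b,v}$ to $P_0^n$ is the normalized score minus $\mathcal I(b,v)/2$, up to $o_p(1)$. Finitely many such likelihood ratios thus converge jointly to those of the Gaussian shift experiment with squared norm $\mathcal I$.

**Step 2: replacing the frailty by weak covariates.** We use the second moment method, as in Ingster et al. (2010). Put
$$\eta^2=vn^{-1/2},\qquad s_1=\min(s-d_1,\lfloor n^{1/2}\rfloor),\qquad B=\lfloor(d-d_1)/s_1\rfloor.$$
Form $s_1$ disjoint blocks of $B$ coordinates of $z_{(2)}$. Draw a vector $\upsilon$ by choosing one coordinate uniformly in each block and giving it the value $\eta s_1^{-1/2}$. The other entries are zero.

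In (A11), replace $\eta g$ by $\upsilon^\top z_{(2)}$. This gives a Cox model without frailty. For large $n$ it lies in $\mathcal N_n(\alpha_n)$, for some $\alpha_n=O(n^{-1/4})$. We show that the mixture of these models over $\upsilon$ is close to $\bar P_{b,v}$.

Write $f_1=(\beta_0+n^{-1/2}b)^\top z_{(1)}$, and let $p$ and $\nu$ use the perturbed baseline hazard. The likelihood ratio of one observation, relative to (A11), is $F(\upsilon^\top z_{(2)}/\eta)$, where
$$F(g)=p(O\mid f_1+\eta g)/\bar p,\qquad\bar p=E_g\,p(O\mid f_1+\eta g).$$
For two draws $\upsilon$ and $\upsilon'$, the corresponding arguments of $F$ are standard normal with correlation $\varrho=\upsilon^\top\upsilon'/\eta^2\in[0,1]$. The Hermite expansion and the Gaussian Poincaré inequality give, conditionally on $(z_{(1)},O)$,
$$E\{F(g)F(g')\}\le1+\varrho\operatorname{var}_gF\le1+\varrho\eta^2E_g\{F^2(\delta-wW)^2\}.$$
Here $W=e^{\eta g}$, and $w$ is $e^{f_1}$ times the cumulative baseline hazard at $\tilde T$.

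For $u\ge0$ we have $e^{-u}(\delta-u)^2\le1$. Together with (A3), this gives
$$\bar p\,E_g\{F^2(\delta-wW)^2\}\le E^\delta\{(e^{f_1}W)^\delta\}\le K(1+e^{f_1}).$$
Integration over $\nu$ and $z_{(1)}$ shows that the product of the two likelihood ratios has mean at most $1+K\upsilon^\top\upsilon'$. For large $n$, $K$ does not depend on $(b,v)$. The chi-squared divergence $\chi^2$ of the $n$-sample mixture from $\bar P_{b,v}$ therefore satisfies
$$1+\chi^2\le Ee^{Kn\upsilon^\top\upsilon'}=\Big\{1+\frac{e^{Kvn^{1/2}/s_1}-1}B\Big\}^{s_1}\le\exp\Big(\frac{s_1}B\,e^{Kvn^{1/2}/s_1}\Big).$$
For large $n$,
$$\frac{s_1}B\le\frac{4n}d\le4d^{-\gamma/(1+\gamma)},\qquad\frac{n^{1/2}}{s_1}\le2+(d_1+1)\frac{n^{1/2}}{s\log d}\,\log d.$$
Hence $\chi^2\to0$ for every fixed $v$ if $s\log d/n^{1/2}\to\infty$. If that ratio is only bounded away from zero, $\chi^2\to0$ for all sufficiently small $v$. Every model in the mixture has
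$$a^\top\beta=a^\top\beta_0+n^{-1/2}a^\top b.$$

**Step 3: conclusion.** By (3) and (A12),
$$\mathcal I(b,0)=b^\top V_0^{-1}b,\qquad\min_{v\in\mathbb R}\mathcal I(b,v)=b^\top V_1^{-1}b.$$
The minimum is attained at $v=-J_{12}\ell^\top b/J_{22}$.

For (ii), let $b_*=V_1a/(a^\top V_1a)$ and let $v_*$ be the minimizing value for $b_*$. Then $a^\top b_*=1$ and $\mathcal I(b_*,v_*)=1/(a^\top V_1a)$. Fix $u'>u$ and an integer $j_0$, and put $t_j=2u'j$ for $j=1,\dots,j_0$. Consider the points
$$(b,v)=(t_jb_*,\ |v_*|t_{j_0}+v_*t_j),$$
all of which have $v\ge0$.

The events $\{|n^{1/2}(\hat t-a^\top\beta_0)-t_j|\le u\}$ are disjoint. By Step 2, the average probability of the $j$th event under the $j$th mixture is at most
$$j_0^{-1}E_0\max_j\mathrm{LR}_j+o(1),$$
where $\mathrm{LR}_j$ is the likelihood ratio of the $j$th law $\bar P_{b,v}$ to $P_0^n$. These ratios are uniformly integrable, because they and their limits have mean one.

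The limit experiment has $j_0$ normal means on a line, spaced $2u'/(a^\top V_1a)^{1/2}$ standard deviations apart. Its smallest average error probability gives
$$\liminf_n\mathcal R_n(\alpha)\ge2(1-1/j_0)\,\Phi\{-u'/(a^\top V_1a)^{1/2}\}.$$
Let $j_0\to\infty$ and $u'\downarrow u$ to obtain (ii). The same argument with $v=0$ and $V_0$ in place of $V_1$ proves (i).

For (iii), pass to a subsequence on which $s\log d/n^{1/2}$ is bounded away from zero. Since $\ell^\top V_0a=a^\top\beta_0/J_{11}\ne0$, we can choose the sign of $b=\pm V_0a/(a^\top V_0a)$ so that $\ell^\top b>0$. As $J_{12}<0$, for small $v>0$,
$$\mathcal I(b,v)=\frac1{a^\top V_0a}+2vJ_{12}\,\ell^\top b+v^2J_{22}<\frac1{a^\top V_0a}.$$

Suppose that an estimator with the stated property exists. The sign of $\hat t-a^\top\beta_0$ then gives a test of $P_0$ against the mixture, with limiting level $1/2$ and limiting power $\Phi\{(a^\top V_0a)^{-1/2}\}$. By Steps 1 and 2 and the Neyman–Pearson lemma, the limiting power of any such test is at most $\Phi\{\mathcal I(b,v)^{1/2}\}$. This is a contradiction. ∎
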